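# A Rare Simple Feature Can Permanently Prevent Learning in Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Shah et al. [1] found experimentally that Simplicity Bias (SB) can hurt in-distribution generalization: adding a noisy linear feature makes a network worse. Existing explanations rely on a shortage of samples or of training time. We prove that the harm can survive unlimited amounts of both. We append to the input a *hint* that reveals the label on a fraction $q$ of the examples and is zero otherwise. For one-hidden-layer ReLU networks with fixed output weights, trained by online SGD with a constant step size, we show:

(i) For every fixed $q>0$, however small, the hint prevents learning on **every** high-dimensional, nearly isotropic, bounded subgaussian task whose class means vanish. The loss on unhinted examples never falls appreciably below that of guessing.

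(ii) The failure holds at all times, for widths up to $e^{o(d)}$, and for both small and constant-scale initialization.

(iii) The hint causes the failure. On a two-slab task, the same algorithm reaches test error zero without the hint, and is stuck forever at error at least $(1-q)/4$ with it.

(iv) Retraining the last layer or averaging logits cannot repair the damage, because every hidden unit becomes exactly affine on the unhinted examples.

## 1 Introduction

Simplicity Bias is mostly studied as a threat to robustness: a network uses an easy feature and fails when that feature shifts. Shah et al. [1] also reported a more puzzling effect. Networks that classify their slab data perfectly lose accuracy, with no distribution shift, when a noisy linear coordinate is included. Their theorem treats a perfectly predictive linear coordinate over a short initial period, so it does not address this effect.

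The natural explanation is that the simple feature handles most examples, leaving too few samples or too little gradient for the complex one. If this were the whole story, the harm would be slight for a weak simple feature, and it would disappear with more data or longer training. We show that both predictions can be false.

**Dataset.** Take a binary task $(z,y)$ and append one coordinate $u$. With probability $q$ we set $u=y$, and otherwise $u=0$. This hint is the noisy linear block of [1] with each interval collapsed to a point. It is never wrong, and a learner is free to ignore it. One can think of a watermark that gives away the class of one image in a thousand.

**Main result.** SGD learns the hint and then never learns the task. For $q=0.001$ and large dimension, there is a task on which adding the hint lowers test accuracy from 100% to at most 75.1%, and no amount of further training on fresh data restores it.

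**Mechanism.** Each neuron learns to fire on the hinted examples of its own class. In doing so, it moves its kink to the hinted examples of the other class. Unhinted examples lie halfway between these two groups, so every neuron ends up active on them. The network is then linear exactly where nonlinearity is needed. The logistic loss keeps rewarding confidence on the hinted examples, which pushes the kinks away so quickly that the total future signal from the task is finite and small.

**Implications.**

(i) *Learnability by SGD is not monotone in the features.* One informative, conditionally independent coordinate can make a learnable task unlearnable by the same algorithm.

(ii) *Predictive power does not bound harm.* A feature that barely beats guessing can block a perfect one.

(iii) *The damage is in the representation.* No linear readout of the hidden layer recovers the complex feature.

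**Organization.** Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the general theorem, and Section 5 compares training with and without the hint. Section 6 discusses limitations. The proofs are in the appendices.

## 2 Related Work

**Theory of simplicity bias.** Following [1], Lyu et al. [2] and Morwani et al. [3] proved that two-layer networks select linear features on linearly separable data, where this choice costs no accuracy. Tsoy and Konstantinov [4] describe the clustering of neurons beyond the separable case. In our setting the selected feature is nearly useless.

**Shortcuts that suppress other features.** Gradient starvation [5] and the analysis of Qiu et al. [6] explain why a learned shortcut slows other learning. In the experiments of [6], the complex feature is eventually learned even when the shortcut is correct 99% of the time. Li et al. [7] prove a finite-sample failure in which examples lacking an easy pattern are memorized.

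The closest end-to-end result is by LaBonte and Muthukumar [8], who train both layers on XOR with a linear shortcut. They prove that XOR remains unlearned after roughly $\log d/\eta$ steps, provided that the shortcut is wrong on only an $o(1/\log d)$ fraction of examples. Our shortcut abstains instead of erring, and our output weights are fixed. In that setting we obtain failure for an arbitrarily rare shortcut, on a broad class of tasks, for infinite time.

**Convergence to linear predictors.** Holzmüller and Steinwart [9] and Boursier and Flammarion [10] construct regression data on which wide ReLU networks converge to suboptimal linear-regression solutions. The first work uses kinks that barely move. The second uses early alignment [11] on three points. These are the closest precedents for our trap. Here a single added coordinate creates the trap, whatever the underlying task.

**Tools.** Learnability of XOR by gradient methods is known [12, 13]; we prove a version for our algorithm so that the comparison is controlled. Lemma 3 is a form of the near-Gaussianity of random projections [14, 15]. Lemma 1 follows the mean-field method [16], and Lemma 2 uses the non-expansiveness of convex SGD steps [17].

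## 3 Preliminaries: Setup and Metrics

**Setting.** The input is $x=(u,1,z)\in\mathbb R^{d+2}$, where the constant coordinate supplies the biases. Let $\sigma(t)=\max(t,0)$, and let $s_1,\dots,s_{2m}$ be fixed signs, half of them positive. The network with parameters $\Theta=(\beta,\theta_1,\dots,\theta_{2m})$ is

$$f(x)=\alpha h(x),\qquad h(x)=\beta+\frac1m\sum_{j=1}^{2m}s_j\,\sigma(\theta_j\cdot x).$$

Initially $\beta=0$, and the $\theta_j\sim\mathcal N(0,I/d)$ are independent. Each step draws one fresh example and performs the logistic-loss update

$$\beta\leftarrow\beta+\eta r,\qquad \theta_j\leftarrow\theta_j+\eta\,s_j\,r\,I_j\,x. \tag{1}$$

Here $I_j=\mathbf 1\{\theta_j\cdot x>0\}$, $r=y\,\psi(yf(x))$ and $\psi(t)=1/(1+e^t)$. We write $f_n$ for the network after $n$ steps.

This is ordinary SGD with learning rate $\alpha\eta$ on a network with output weights $\pm1/\sqrt m$, hidden weights $\alpha\theta_j/\sqrt m$ and output bias $\alpha\beta$. Thus $\alpha$ is the initialization scale. Theorem 1 of [1] also fixes the output weights, and takes $\alpha\asymp\log^{-2}d$. We add biases and use the logistic loss.

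**Metrics.** The test error is $\mathbb P(yf(x)\le0)$. We write $\mathbb P_0,\mathbb E_0$ for conditioning on an unhinted example, and set
$$L_0(f)=\mathbb E_0\log(1+e^{-yf(x)}).$$
Guessing achieves $L_0=\log2$. All asymptotics are as $d\to\infty$, and "whp" means with probability $1-o(1)$.

### 3.1 Datasets

**Hint.** Independently of $(z,y)$, an example is *hinted* with probability $q$, and then $u=y$. Otherwise it is *unhinted* and $u=0$.

**Definition 1 (Regular task).** A sequence of distributions of $(z,y)\in\mathbb R^d\times\{\pm1\}$ is *regular* if, for some constants $K\ge1$ and $\tau>0$:

- **(R1)** $y$ is uniform and $\mathbb E[z\mid y]=0$.
- **(R2)** $\|z\|^2\le Kd$, $\ \mathbb E[zz^\top]\succeq I/K$, and $\mathbb E[e^{v\cdot z}\mid y]\le e^{K\|v\|^2}$ for all $v$.
- **(R3)** $\|z\|^2/d\to\tau^2$ in probability, and $\|\mathbb E[zz^\top\mid y]-\tau^2I\|_F^2=o(d)$.

The definition is rotation invariant and does not require independent coordinates. It covers the variance-matched multi-slab data of [1]. It also covers every Boolean function on the uniform cube whose Fourier coefficients of degrees zero and one vanish; there (R3) follows from Parseval's identity.

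**Two-slab task.** Let $z=(\mu,\xi)$. The cluster $\mu$ is uniform on $\{(\pm1,0),(0,\pm1)\}$, with label $y_\mu=+1$ for the first pair and $-1$ for the second. The noise $\xi\sim\mathcal N(0,I_{d-2})$ is independent of $\mu$ and conditioned on $\|\xi\|^2\le4d$. Each coordinate of $\mu$ is a perfectly predictive singleton 3-slab, and together they form an XOR pattern. This task is regular with $\tau=1$.

## 4 A Rare Hint Makes Simplicity Bias (SB) Permanent

We measure the progress of training by
$$\lambda_n=\alpha^{-1}\log(1+\alpha\eta n),$$
which increases to infinity.

**Theorem 1.** *Fix a regular task, $q\in(0,1)$ and $\epsilon>0$. Suppose that*
$$m\to\infty,\qquad \log m=o(d),\qquad 1/d\le\alpha\le K,\qquad 0<\eta\le d^{-10}.$$
*There are constants $T,c>0$, depending only on $q,K,\tau,\epsilon$, such that whp the entire infinite run of SGD satisfies:*

*(a) For every $n\ge0$, $\ L_0(f_n)\ge\log2-\epsilon$.*

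*(b) For every $n\ge T/\eta$, $\ \mathbb P_0(\text{some neuron is inactive})\le4m\,e^{-c\lambda_n^2}$.*

*(c) For every $n$ with $c\lambda_n\ge\sqrt d$, every neuron is active on every unhinted example.*

The proof is in Appendix A.

**Remarks.** First, every step uses a fresh example, so overfitting plays no role. Second, part (a) holds at all steps simultaneously. Neither early stopping nor a rare fluctuation of constant-step SGD improves the loss. Third, the hint may be faint as well as rare, since $\tau$ can be any constant. Fourth, the result is not an artifact of vanishing initialization, since $\alpha$ can also be any constant. Finally, infinite-width convergence theorems [18] start with neurons in every direction, which no width $e^{o(d)}$ provides.

## 5 The Hint Hurts Generalization on a Learnable Task

To attribute the failure to the hint, we show that the same algorithm succeeds without it.

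**Theorem 2.** *Consider the two-slab task with $q=0$. Let $\alpha=1/d$, $m\to\infty$, $m\le d^{1/4}$ and $\eta\le d^{-10}$. Fix $T>0$, and let $\Lambda(T)>0$ solve $\Lambda+e^\Lambda=1+T/8$. Whp, at step $n=\lfloor Td/\eta\rfloor$,*
$$yf_n(x)=\Lambda(T)+o(1)$$
*uniformly over the support. In particular, the test error is zero, and the test loss is arbitrarily small for large $T$.*

The proof is in Appendix B.

**Corollary 3.** *Keep the task and hyperparameters of Theorem 2, and add a hint with any fixed $q\in(0,1)$. Whp, at step $\lfloor Td/\eta\rfloor$ and at every later step, the test error is at least $(1-q)/4$. The same bound holds for every linear readout of the hidden units, even when these are pooled from any fixed number of independent runs.*

*Proof.* At these steps $\lambda_n=\Omega(d)$. By Theorem 1(c), each hidden unit is an affine function of $z$ on unhinted examples, and hence so is each readout. For fixed $\xi$, an affine function has the same sum over the two positive clusters as over the two negative clusters. It therefore errs on at least one of the four. ∎

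The corollary covers last-layer retraining [19] on any dataset, as well as ensembles that average logits.

## 6 Conclusion and Discussion

We proved that SB can hurt generalization with unlimited data and unlimited time. A nearly uninformative coordinate is enough to make a very wide network linear on all the examples that this coordinate does not label.

**Limitations.** The output weights are fixed during SGD, and the class means vanish exactly. The required dimension grows as $q$ decreases, and we have not optimized this dependence or the exponent in the step size. The networks in the experiments of [1] nearly fit their finite training sets, so we do not claim that our mechanism is the one at work there.

**What could avoid the trap?** An intervention must keep some kinks among the unhinted examples, or put them back. Re-initializing units and re-centering pre-activations are natural candidates. We leave these open, along with deeper networks and joint training of both layers.

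## Broader Impact

This work is theoretical. It suggests that label leakage may deserve attention even when it affects a very small part of a dataset.

---

## Appendix A: Proof of Theorem 1

**Proof sketch.** There is a ray in parameter space along which the network computes a multiple of the hint. Lemma 1 shows that, in bounded time, every neuron travels far along this ray while staying at bounded distance from it. Lemma 2 shows that SGD then stays near the ray forever. Auxiliary results are collected in A.3.

**Notation.** Constants $c,C>0$ depend only on $q,K,\tau$ and may change between lines. The dimension is always large. We write $\Phi,\varphi$ for the standard normal distribution function and density, and $N$ for a standard normal variable. Parameter space carries the norms
$$\|\Theta\|^2=\beta^2+\frac1m\sum_j\|\theta_j\|^2,\qquad \|\Theta\|_\infty=\max\big(|\beta|,\max_j\|\theta_j\|\big),$$
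and $\langle\cdot,\cdot\rangle$ is the inner product of the first. We write (1) as $\Theta\leftarrow\Theta+\eta g$, and set $F(\Theta)=\mathbb E g$.

For $s=\pm1$, let $e_s=\frac12(s,1,0)\in\mathbb R^{d+2}$. These two vectors are orthogonal, and $e_s\cdot x=(1+su)/2$. The ray is spanned by the unit vector $\mathbf e=(0,(e_{s_j})_j)$. Put
$$\rho=\langle\Theta,\mathbf e\rangle,\qquad \delta_j=\theta_j-\rho e_{s_j},\qquad D_0=2\sqrt{1+\tau^2},\qquad D=4D_0+1.$$
At $\Theta=\rho\mathbf e$ with $\rho\ge0$, we have $h(x)=\rho u$.

An example *opposes* neuron $j$ if $u=-s_j$, in which case $e_{s_j}\cdot x=0$. Let $J_j$ indicate that neuron $j$ is inactive and not opposed. For $\rho\ge0$,
$$J_j=1\ \Longrightarrow\ |\delta_j\cdot x|\ge\rho\,e_{s_j}\cdot x\ge\rho/2\quad\text{and}\quad|\theta_j\cdot x|\le|\delta_j\cdot x|. \tag{2}$$
For an unhinted example, let $X=(1,(s_jx)_j)$. Then $\langle X,\mathbf e\rangle=0$, $\|X\|^2\le Cd$, and
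$$|h(x)-\langle\Theta,X\rangle|\le\frac1m\sum_jJ_j|\delta_j\cdot x|. \tag{3}$$

**Proof of Theorem 1.** Choose a large constant $\rho_*$. Apply Lemma 1, and then apply Lemma 2 starting from step $n_0$. For $n\le n_0$, part (a) follows from $\mathbb E_0|h|=o(1)$.

For $n\ge n_0$ we have $\|\delta_j\|\le D+\rho/d$ and $\rho\ge\max(\rho_*-1,c\lambda_{n-n_0})$. Since $\|x\|\le C\sqrt d$, (2) shows that all $J_j$ vanish once $\rho\ge C\sqrt d$. For smaller $\rho$ we have $\|\delta_j\|\le D+1$, so Fact 1 gives $\mathbb E_0J_j\le2e^{-c\rho^2}$. By concavity, $\lambda_{n-n_0}\ge\lambda_n/2$ for $n\ge2n_0$. This proves (c), and a union bound proves (b).

Finally, $\mathbb E_0[y\langle\Theta,X\rangle]=0$ by (R1). Using $\log(1+e^{-t})\ge\log2-t/2$, (3) and Cauchy–Schwarz,
$$L_0(f_n)\ge\log2-Ce^{-c(\rho_*-1)^2}.$$
This proves (a) when $\rho_*$ is large. ∎

### A.1 Reaching the Ray

**Lemma 1.** *For each constant $\rho_*>0$ there is a deterministic step $n_0=O(1/\eta)$ such that whp $\max_{n\le n_0}\mathbb E_0|h_n|=o(1)$, and at step $n_0$,*
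$$\rho\ge\rho_*,\qquad\|\Theta-\rho\mathbf e\|_\infty\le D_0.$$

*Proof.* Constants in this proof may also depend on $\rho_*$.

**A three-dimensional system.** With $a=A/(\tau S)$ and $b=B/(\tau S)$, consider the following system in a variable $\kappa$, started at $(A,B,S)=(0,0,1)$:
$$A'=\Phi(a),\qquad B'=-\Phi(b),\qquad S'=\tfrac\tau2\big(\varphi(a)-\varphi(b)\big).$$
While $S>0$, we have $A\ge0\ge B$. Hence $A\ge\kappa/2$ and $(A+B)'\ge0$. Thus $A\ge|B|$, and so $S\le1$.

After any positive time, $B$ is bounded away from zero, so $|S'|$ is at most a constant multiple of $S$. The solution therefore exists for all $\kappa$, with $S>0$. Moreover,
$$(B^2/2+S^2)'=\tau S\varphi(a)-\mathbb E\sigma(B+\tau SN)\le\tau\varphi\big(\kappa/(2\tau)\big).$$
Integrating gives $B^2/2+S^2\le1+\tau^2$.

Let $\Gamma=\mathbb E\sigma(A+\tau SN)-\mathbb E\sigma(B+\tau SN)$, and introduce time $t$ by $d\kappa/dt=q\psi(\alpha\Gamma)$. Stop at the time $t_0$ when $A=\rho_*+1$. Since $\alpha\le K$, we have $t_0\le C$, and $S\ge c$ on $[0,t_0]$.

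**A reference trajectory.** Let $\omega_j$ be the initial $z$-weights of neuron $j$, padded with two leading zeros. Define $\Theta^*(t)$ by
$$\beta^*=0,\qquad\theta_j^*=Ae_{s_j}+Be_{-s_j}+S\omega_j.$$
Then $\theta_j^*\cdot x-S\omega_j\cdot x$ equals $A$, $B$ or $(A+B)/2$ according as $u=s_j$, $-s_j$ or $0$.

For fixed $x$, each sign group is an average of $m$ independent terms of bounded variance. Together with (R3), this gives $\|h^*-\Gamma u\|_{L^2}=o(1)$ whp. The bound is uniform in $t$ by a finite net, because both functions are Lipschitz in $(A,B,S)$. So, up to $o(1)$ in $L^2$, the residual $r^*$ equals $y/2$ on unhinted examples and $y\psi(\alpha\Gamma)$ on hinted ones.

Now apply Lemma 3. The contributions of the two unhinted classes to $F_j(\Theta^*)$ cancel up to $o(1)$. A hinted example has $x=2e_y+(0,0,z)$, so
$$F_j(\Theta^*)=q\psi(\alpha\Gamma)\Big[\Phi(a)e_{s_j}-\Phi(b)e_{-s_j}+\tfrac\tau2(\varphi(a)-\varphi(b))\omega_j\Big]+o(1).$$
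The drift of $\beta$ is $o(1)$. Hence $\|F(\Theta^*)-\dot\Theta^*\|_\infty=o(1)$.

**Stability.** Suppose that $\|\Theta-\Theta^*\|_\infty\le\Delta\le1$. Then $\|r-r^*\|_{L^2}\le C\Delta$. Set $\Delta'=C\Delta\sqrt{\log(e/\Delta)}$. By Lemma 3, Fact 1 and $S\ge c$,
$$\mathbb P(I_j\ne I_j^*)\le\mathbb P(|\theta_j^*\cdot x|\le\Delta')+\mathbb P(|(\theta_j-\theta_j^*)\cdot x|>\Delta')\le C\Delta'+o(1).$$
Fact 1 now gives $\|F(\Theta)-\dot\Theta^*\|_\infty\le C\Delta\log(e/\Delta)+o(1)$.

Let $\Delta_n=\|\Theta_n-\Theta^*(\eta n)\|_\infty$. Lemma 3 gives $\Delta_0=o(1)$. By Fact 2, until $\Delta_n$ exceeds 1,
$$\Delta_n\le\epsilon_d+C\eta\sum_{k<n}\Delta_k\log(e/\Delta_k),\qquad\epsilon_d=o(1).$$
The function $\Delta\log(e/\Delta)$ increases on $[0,1]$. Comparison with the corresponding differential equation yields $\Delta_n\le e(\epsilon_d/e)^{\exp(-Ct_0)}=o(1)$.

Take $n_0=\lfloor t_0/\eta\rfloor$. The lemma follows from $\langle\Theta^*,\mathbf e\rangle=A$ and $\|\theta^*_j-Ae_{s_j}\|^2\le1+\tau^2+o(1)$. ∎

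### A.2 Staying Near the Ray Forever

**Lemma 2.** *There is a constant $\rho_{\min}$ with the following property. Start SGD at any $\Theta_0$ with $\rho_0\ge\rho_{\min}$ and $\|\Theta_0-\rho_0\mathbf e\|_\infty\le D_0$. Then whp, uniformly over such starting points, for all $n\ge0$,*
$$\|\Theta_n-\rho_n\mathbf e\|_\infty\le D+\rho_n/d \tag{4}$$
*and $\rho_n\ge\max(\rho_0-1,c\lambda_n)$.*

*Proof.* Take $\rho_{\min}\ge D+2$; it will be enlarged below. No constant in this proof depends on $\rho_0$. Define the increasing clock
$$Q_n=\rho_0+\sum_{k<n}\pi_k,\qquad\pi_k=\eta|r_ku_k|.$$
Let $\nu$ be the first step at which (4) fails or $|\rho_n-Q_n|>1$. We estimate increments at steps before $\nu$, so the summed estimates hold for all $n\le\nu$. Before $\nu$ we have $\rho\asymp Q$ and $\|\Theta\|_\infty\le CQ$. Expectations are conditional on the past.

**Step 1: The clock diverges.** By Markov's inequality, with probability at least $q/2$ the next example is hinted and has $|h|\le C_1Q$. On that event $\pi\ge\frac\eta2e^{-C_1\alpha Q}$, so $e^{C_1\alpha Q}$ increases by at least $C_1\alpha\eta/2$.

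By Azuma's inequality and a union bound, whp there are at least $qn/4$ such steps among the first $n$, for every $d\le n\le\nu$. Therefore
$$Q_n\ge c\lambda_n\ge cK^{-1}\log(1+\eta n). \tag{5}$$
For $n<d$ this is trivial, since $\lambda_n\le1$. Combining (5) with $Q_n\ge\rho_0$ gives
$$\eta\sum_{k<\nu}e^{-cQ_k^2}\le Ce^{-c'\rho_0^2}. \tag{6}$$

**Step 2: Unexpectedly inactive neurons have a small total effect.** If $\rho>d$, then (2) and (4) force all $J_j=0$. If $\rho\le d$, then $\|\delta_j\|\le D+1$ and $\mathbb EJ_j\le2e^{-cQ^2}$.

Call a nonnegative increment $Y$ *negligible* if $Y\le Cd$ and $\mathbb EY\le Ce^{-cQ^2}$. By Cauchy–Schwarz, this includes $J_j$ times at most two factors $|v\cdot x|$, where each $v$ is determined by the past and has bounded norm when $\rho\le d$. It also includes averages of such terms.

Since $e^t\le1+2t$ on $[0,1]$, the process $\exp\big(\sum(Y-2\mathbb EY)/(Cd)\big)$ is a supermartingale. By Ville's inequality and (6), except with probability $e^{-cd^8}$,
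$$\eta\sum_{k<\nu}Y_k\le\zeta:=Ce^{-c\rho_0^2}+1/d. \tag{7}$$
We use (7) for $O(m^2)$ sequences, so whp it holds for all of them. We can make $\zeta$ as small as needed by enlarging $\rho_{\min}$.

As a first application,
$$\langle g,\mathbf e\rangle=ru-\frac rm\sum_js_jJ_j\,e_{s_j}\cdot x. \tag{8}$$
Since $\eta ru=\pi$, this gives $|\rho_n-Q_n|\le\zeta$.

**Step 3: Neurons of equal sign stay together.** If $s_i=s_j=s$, one step changes $\|\theta_i-\theta_j\|^2$ by
$$2\eta\,sr\,(I_i-I_j)(\theta_i-\theta_j)\cdot x+\eta^2r^2(I_i-I_j)^2\|x\|^2.$$
We always have $(I_i-I_j)(\theta_i-\theta_j)\cdot x\ge0$. If the example opposes these neurons, then $sr<0$. The first term is then nonpositive, and the second is at most $C\eta d\,\pi$. Otherwise $|I_i-I_j|\le J_i+J_j$, and the change is at most $\eta$ times a negligible term. Hence
$$\|\theta_i-\theta_j\|^2\le4D_0^2+\zeta+C\eta dQ. \tag{9}$$

**Step 4: Unhinted steps.** The gradient noise on unhinted examples never decays, so we subtract it off. Let $\Psi_0=0$. Leave $\Psi$ unchanged on hinted examples, and on unhinted examples update
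$$\Psi\leftarrow\Psi+\eta r^\Psi X,\qquad r^\Psi=y\psi(\alpha y\langle\Psi,X\rangle). \tag{10}$$
By Lemma 4 and (5), $\|\Psi_n\|\le Cd^{-3}Q_n$. Let $Z=\Theta-\rho\mathbf e-\Psi$. Since $\Psi\perp\mathbf e$, this is the projection of $\Theta-\Psi$ orthogonal to $\mathbf e$. All neuron components of $\Psi$ have the same norm, so $\|Z\|_\infty\le C$ when $\rho\le d$.

On an unhinted example, put $\tilde r=y\psi(\alpha y\langle\Theta,X\rangle)$ and write $g=\tilde rX+R$, where
$$R=(r-\tilde r)X-r\,(0,(s_jJ_jx)_j).$$
The map $t\mapsto y\psi(\alpha yt)$ is decreasing and $K$-Lipschitz, and $\langle\Theta-\Psi,X\rangle=\langle Z,X\rangle$. Therefore
$$(\tilde r-r^\Psi)\langle Z,X\rangle\le-(\tilde r-r^\Psi)^2/K.$$
Since $\eta\|X\|^2\le1/K$, the change in $\|Z\|^2$ is at most
$$2\eta\langle Z,g-r^\Psi X\rangle+\eta^2\|g-r^\Psi X\|^2\le2\eta\langle Z,R\rangle+2\eta^2\|R\|^2.$$
By (3), $|r-\tilde r|\le\frac Km\sum_jJ_j|\delta_j\cdot x|$. So the right side is at most $\eta$ times a negligible term.

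**Step 5: Hinted steps.** Put $W=\pi\,(yh-\rho)$, which is zero on unhinted examples. On a hinted example, the change in $\|Z\|^2$ is at most
$$2\eta\langle g,\Theta-\rho\mathbf e\rangle+2\eta\|g\|\|\Psi\|+\eta^2\|g\|^2.$$
Homogeneity gives $\langle g,\Theta\rangle=rh$, and we have $\eta\|g\|\le C\sqrt d\,\pi$. With (2) and (8), the change is therefore at most
$$2W+\eta Y+Cd^{-5/2}Q\pi,$$
where $Y$ is negligible.

The key point is that $W$ has almost no positive drift. Let $\mathbb E_1$ condition on a hinted example. Since $\psi$ is decreasing,
$$\mathbb EW=\eta q\,\mathbb E_1[\psi(\alpha yh)(yh-\rho)]\le\eta q\,\psi(\alpha\rho)\,\mathbb E_1[yh-\rho].$$
Opposed neurons can only lower $yh$, so
$$yh\le y\beta+\frac1m\sum_{j:s_j=y}\theta_j\cdot x+\frac1m\sum_jJ_j|\delta_j\cdot x|.$$
By (R1), $\mathbb E_1y=0$ and $\mathbb E_1[x\mid y]=2e_y$. The first two terms thus have total mean exactly $\rho$, and $\mathbb EW\le C\eta e^{-cQ^2}$.

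To control fluctuations, we first note that $Q\pi\le C\eta d$. This is clear if $\rho\le d$. If $\rho>d$, then (4) gives $yh\ge\rho/2$ on hinted examples, so $Q\pi\le C\eta\rho e^{-\alpha\rho/2}\le C\eta/\alpha\le C\eta d$.

Also $|yh-\rho|\le C\sqrt d\,Q$. Hence $W'=W-d^{-3}Q\pi$ satisfies $|W'|\le C\eta d^{3/2}$ and $W'^2\le C\eta d^2Q\pi$. Using $e^t\le1+t+t^2$ for $|t|\le1$,
$$\mathbb Ee^{d^2W'}\le1+d^2\mathbb EW-(d^{-1}-C\eta d^6)\,Q\,\mathbb E\pi\le e^{d^2\mathbb EW}.$$
By Ville's inequality and (6), except with probability $e^{-d}$, we have $\sum_{k<n}W_k\le C\zeta+d^{-3}Q_n^2$ for all $n\le\nu$. Together with Step 4, this gives
$$\|Z_n\|^2\le3D_0^2+C\zeta+Cd^{-5/2}Q_n^2. \tag{11}$$

**Step 6: Conclusion.** By Jensen's inequality, the average of $\delta_j$ over one sign group has norm at most $\|Z\|+\|\Psi\|$. The same bound holds for $|\beta|$. Each neuron's distance to its group average is controlled by (9). Thus, for all $n\le\nu$, (11) yields
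$$\|\Theta_n-\rho_n\mathbf e\|_\infty\le4D_0+C\sqrt\zeta+Cd^{-5/4}Q_n.$$
Recall also that $|\rho_n-Q_n|\le\zeta$. For small $\zeta$ and large $d$, neither stopping condition can hold at $n=\nu$. Hence $\nu=\infty$, and the lower bound on $\rho_n$ follows from (5) and $Q_n\ge\rho_0$. ∎

### A.3 Auxiliary Lemmas

**Fact 1.** *Conditionally on $(u,y)$, $\ \mathbb P(|v\cdot x|>t\|v\|)\le2e^{-ct^2}$. Consequently $\|\mathbb E[Vx]\|\le C\|V\|_{L^2}$ for every real random variable $V$. If $|V|\le1$ and $\mathbb P(V\ne0)\le p\le1$, then $\|\mathbb E[Vx]\|\le Cp\sqrt{\log(e/p)}$.*

The tail bound follows from (R2). For the other two bounds, test against a unit vector $v$, and use Cauchy–Schwarz or truncate $|v\cdot x|$ at $C\sqrt{\log(e/p)}$.

**Fact 2.** *Whp, $\|\Theta_n-\Theta_0-\eta\sum_{k<n}F(\Theta_k)\|_\infty\le2d^{-2}$ for all $n\le d^2/\eta$.*

Each coordinate is a martingale with increments at most $C\eta\sqrt d$. By the maximal Azuma inequality, it exceeds $d^{-5/2}$ in absolute value with probability at most $2e^{-cd^2}$. There are $e^{o(d)}$ coordinates.

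**Lemma 3.** *Let $\omega_j$ be the initial $z$-weights of neuron $j$. Whp, uniformly in $j$, we have $\|\omega_j\|=1+o(1)$ and the other two initial weights are $o(1)$. Moreover, uniformly in $j$, $y$ and $a\in\mathbb R$,*
$$\mathbb P(\omega_j\cdot z>-\tau a\mid y)=\Phi(a)+o(1),$$
$$\big\|\mathbb E[z\mathbf 1\{\omega_j\cdot z>-\tau a\}\mid y]-\tau\varphi(a)\omega_j\big\|=o(1).$$

*Proof.* The first assertion follows from Gaussian concentration and $\log m=o(d)$.

Fix $y$ and $a$, and let $\omega\sim\mathcal N(0,I/d)$. Let $z,z'$ be independent samples from class $y$. By (R2), $\mathbb E|z\cdot z'|^k\le Cd^{k/2}$ for $k\le4$. The event $G=\{\|z\|^2\ge\tau^2d/2\}$ has probability $1-o(1)$. By Fact 1, inserting its indicator changes both expectations by $o(1)$.

Expand in orthonormal Hermite polynomials:
$$\mathbf 1_G\,\mathbf 1\{\omega\cdot z>-\tau a\}=\sum_{k\ge0}\gamma_k(z)\,\mathrm{He}_k\big(\sqrt d\,\omega\cdot z/\|z\|\big).$$
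Here $\sum_k\gamma_k^2\le1$. By (R3), $\gamma_0-\Phi(a)$ and $\chi:=\gamma_1\sqrt d/\|z\|-\varphi(a)/\tau$ are bounded and tend to zero in probability. (Off $G$, the first term of $\chi$ is read as zero.)

Over $\omega$, the correlation of $\mathrm{He}_k$ at $z$ with $\mathrm{He}_l$ at $z'$ is $\mathbf 1_{k=l}\cos^k(z,z')$. When both points lie in $G$, $|\cos(z,z')|\le C|z\cdot z'|/d$.

For the probability, the terms $k\ge1$ therefore have total mean square at most $C\mathbb E|z\cdot z'|/d=o(1)$. For the vector expectation:

- The terms $k\ge2$ have total mean squared norm at most $C\mathbb E|z\cdot z'|^3/d^2=o(1)$.
- The term $k=0$ equals $\mathbb E[z(\gamma_0-\Phi(a))]$ by (R1). This is $o(1)$ by Fact 1.
- The term $k=1$ equals $M\omega$, where $M=\frac{\varphi(a)}\tau\mathbb E[zz^\top]+\mathbb E[\chi zz^\top]$. By Cauchy–Schwarz, $\|\mathbb E[\chi zz^\top]\|_F^2=\mathbb E[\chi\chi'(z\cdot z')^2]=o(d)$. With (R3), this gives $\|M-\tau\varphi(a)I\|_F^2=o(d)$, so $\mathbb E_\omega\|M\omega-\tau\varphi(a)\omega\|^2=o(1)$.

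This proves both estimates in probability for fixed $a$. Apply them on a finite grid whose $\Phi$-gaps are at most $\epsilon'$. Between grid points, the indicator changes on an event of probability at most $\epsilon'+o(1)$. Fact 1, with $\epsilon'\to0$ slowly, gives uniformity in $a$. So both estimates hold uniformly on a set $\Omega_d$ of Gaussian measure at least $1/2$.

By Gaussian isoperimetry and $\log m=o(d)$, whp every $\omega_j$ lies within $o(1)$ of $\Omega_d$. Moving $\omega\in\Omega_d$ by $o(1)$ changes the indicator with probability $o(1)$, because $\omega\cdot z$ is nearly Gaussian. Fact 1 transfers the estimates to every $\omega_j$. ∎

**Lemma 4.** *Whp the process (10) satisfies $\|\Psi_n\|\le3d^{-3}\log(e+\eta n)$ for all $n$.*

*Proof.* The process has the form $\Psi=(b,(s_j(0,b,v))_j)$. Thus $\|\Psi\|^2=3b^2+2\|v\|^2$ and $H:=\langle\Psi,X\rangle=3b+2v\cdot z$. By (R1), (R2) and the Paley–Zygmund inequality, $|H|\ge c\|\Psi\|$ with probability at least $c$.

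Since $r^\Psi=\frac12(y-\tanh(\alpha H/2))$ and $\mathbb E_0[yH]=0$,
$$\mathbb E_0[r^\Psi H]=-\tfrac12\mathbb E_0[H\tanh(\alpha H/2)]\le-c\|\Psi\|\min(\alpha\|\Psi\|,1).$$
So whenever $\|\Psi\|\ge d^{-3}$, the expected change in $\|\Psi\|$ is at most $-c\eta d^{-4}+C\eta^2d^4\le-c'\eta d^{-4}$. Each change has size at most $C\eta\sqrt d$.

Let $\ell_n=d^{-3}\log(e+\eta n)$. If $\|\Psi_n\|>3\ell_n$, then the norm rose by at least $\ell_n$ during its current excursion above $d^{-3}$. For an excursion of length $l$, Azuma's inequality bounds the probability of this by
$$\exp\Big(-\frac{(\ell_n+c'\eta d^{-4}l)^2}{C\eta^2dl}\Big)\le(e+\eta n)^{-c/(\eta d^8)}\le(e+\eta n)^{-c\eta^{-1/5}}.$$
The sum over all $n$ and $l\le n$ is $O(\eta^{-2}e^{-c\eta^{-1/5}})=o(1)$. ∎

## Appendix B: Proof of Theorem 2

**Proof sketch.** Without the hint, each neuron amplifies its small initial overlap with one cluster of its own class. The four groups of neurons then grow at equal rates.

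**Notation.** Constants may depend on $T$. Since $u\equiv0$, we discard that coordinate. The *target* $\mu_j$ of neuron $j$ is the cluster with label $s_j$ that has positive inner product with its initial weights.

For one neuron, let $w$ be its weight along $\mu_j$ and $w'$ its weight on the other slab. Let $b$ be its bias and $v$ its weight on $\xi$. Put $p=(w',b,v)$ and $H=b+v\cdot\xi$.

Since $m\le d^{1/4}$, whp every neuron starts with
$$d^{-0.8}\le w\le d^{-1/3},\qquad|w'|,|b|\le d^{-1/3},\qquad\|v\|=1+o(1).$$
Whp each cluster is also the target of $(\frac12+o(1))m$ neurons.

Facts 1 and 2 give $\|\Theta_n\|_\infty\le C(1+\eta n)$. Consider the quantities $w,\ w'^2,\ b^2,\ \|p\|^2$ and $\|\theta\|^2$. For $\eta n\le Td$, their increments are $O(\eta d^{3/2})$, and their second-order terms sum to $O(\eta d^2)$. By Azuma's inequality, whp each quantity follows its first-order drift under $F$, over every interval of steps, up to $O(d^{-2})$.

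### B.1 Drift Formulas

Let $F^0$ be a neuron's drift when $r$ is replaced by $y/2$ and $\xi$ by an unconditioned Gaussian. The second replacement changes the drift by $O(e^{-cd})$. For $w>0$, averaging over the four clusters gives
$$F^0_w=\tfrac18\mathbb P(-w<H\le w),\qquad w'F^0_{w'}\le0,\qquad\theta\cdot F^0\ge-|w'|, \tag{12}$$
$$p\cdot F^0_p=-\tfrac18\mathbb E\big[|H|\mathbf 1\{-w<H\le w\}\big]-\tfrac18\mathbb E(|w'|-|H|)_+\le0. \tag{13}$$
The last two relations use the identity $\sigma(H+a)+\sigma(H-a)-2\sigma(H)=(|a|-|H|)_+$.

Also $F_b^0=\frac18[G(w)-G(|w'|)]$, where $G(a)=\mathbb P(H>-a)+\mathbb P(H>a)$. Since $H$ is Gaussian with mean $b$, the function $bG(a)$ is nonincreasing for $a\ge0$. Hence
$$bF_b^0\le0\ \text{ if }w\ge|w'|,\qquad |F_b^0|\le C|w'|\ \text{ if }w<|w'|\text{ and }\|v\|\ge\tfrac12. \tag{14}$$

### B.2 Finding the Slabs

For $\eta n\le\log^2d$, we have $\|r-y/2\|_{L^2}\le C\log^2d/d$. So the five quantities follow their drifts under $F^0$ up to $O(d^{-0.9})$. While $w>0$, (12) and (13) give
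$$|w'|\le2d^{-1/3},\qquad\|p\|\le1+o(1),\qquad\|\theta\|\ge1-o(1).$$

While $|b|\le1/10$, the case $w<|w'|$ forces $\|v\|\ge1/2$. By (14), the drift of $b^2$ is then at most $Cd^{-1/3}$ in either case. Thus $b=o(1)$ throughout.

It follows that $\max(w,\|v\|)\ge1/2$ and $\|v\|\le2$, so (12) gives $F_w^0\ge c\min(w,1)$. The initial value of $w$ is much larger than the error $d^{-0.9}$. Hence $w$ stays positive, doubles in bounded time until it reaches 1, and then grows at a rate of at least $c$. At time $\log^2d$, every neuron has $w\ge c\log^2d$ and $\|p\|\le2$.

### B.3 Growing the Margin

Define
$$\Lambda_\mu=\alpha\Big(y_\mu\beta+\frac1m\sum_{j:\mu_j=\mu}w_j\Big).$$
These four numbers are $o(1)$ at time $\log^2d$. Continue until time $Td$, stopping earlier if some neuron has $\|p\|>3$ or $w<\log d$.

Before stopping, the $p$-components change $h$ by at most $C\sqrt d$. Therefore, uniformly on cluster $\mu$,
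$$yf(x)=\Lambda_\mu+O(d^{-1/2}). \tag{15}$$

Neuron $j$ is active with probability $1-o(1)$ on $\mu_j$, and with probability $o(1)$ on $-\mu_j$. So $w_j$ has drift $\frac14\psi(\Lambda_{\mu_j})+o(1)$, and $\beta$ has drift $\frac14\sum_\mu y_\mu\psi(\Lambda_\mu)+o(1)$. In the time variable $\eta n/d$, the four numbers thus follow, up to $o(1)$, the Lipschitz system
$$\dot\Lambda_\mu=\tfrac18\psi(\Lambda_\mu)+\tfrac14y_\mu\sum_{\mu'}y_{\mu'}\psi(\Lambda_{\mu'}).$$
Its solution from zero has all coordinates equal to $\Lambda$, where $\dot\Lambda=\psi(\Lambda)/8$. This is the function in the theorem. By Grönwall's inequality, $\Lambda_\mu=\Lambda(\eta n/d)+o(1)$.

It remains to exclude early stopping. We now have $r=y\psi(\Lambda)+o(1)$, so each neuron has drift $2\psi(\Lambda)F^0+o(1)$, with $\psi(\Lambda)\ge c$. The drift of $w$ is positive, so $w$ stays above $\log d$. When $2\le\|p\|\le3$, (13) gives
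$$p\cdot F^0_p=-\tfrac18\mathbb E\max(|H|,|w'|)+o(1)\le-c.$$
Hence $\|p\|$ cannot rise from 2 to 3. The process therefore runs until time $Td$, and (15) proves the theorem. ∎
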